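\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\Lc}{\mathcal L}
\newcommand{\bS}{\mathbf S}
\newcommand{\bC}{\mathbf C}
\newcommand{\bW}{\mathbf W}
\newcommand{\eps}{\varepsilon}

\title{Data-Driven Safety Certificates of Sparse Infinite Networks:\\ Exploiting the Unknown Topology with Finitely Many Experiments}
\author{Claude}
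\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite network may owe its safety to the way in which its subsystems are wired. Certificates built from data of isolated subsystems cannot establish such safety when the wiring is unknown. This paper constructs certificates from one-step experiments in which the state of the connected network is set and its successor is measured with bounded noise. No internal input is measured, and all subsystems may be different. We assume that each local transition has a known Lipschitz bound and depends on at most $s$ unknown subsystem states of dimension $n$, which lie in a known candidate set whose members are distinguished by $K$ labels. One finite list of experiments then yields local tests with a deterministic correctness guarantee, and these tests can certify that \emph{no} subsystem ever becomes unsafe. Whenever this property withstands perturbations of size $\gamma$, and the noise is at most $\gamma^{1+\zeta}$ for a fixed $\zeta>0$, a family of certificates passing the tests exists after $O(\gamma^{-ns}(1+\ln K/\ln(1/\gamma)))$ experiments, for small $\gamma$. At noise level $\gamma^{1+\zeta}$, with $s\ge2$, $K\ge2s$ and a Lipschitz bound of at least $2$, this order is optimal, even among adaptive randomized procedures that may err. Without candidate sets, the guarantees hold with any prescribed confidence, each subsystem using finitely many experiments.
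\end{abstract}

\section{Introduction}

Networks with countably many subsystems model buildings, platoons and other systems whose size is large and not fixed in advance. Their safety can be established by barrier certificates (BCs) \citep{prajna}, assembled from storage certificates (StCs) of the subsystems. When neither the dynamics nor the topology is known, the StCs have to be obtained from data.

\citet[Theorem 5.2]{zaker} gave such a construction. They sample each subsystem on a grid of its states and internal inputs, solve a scenario program, and prove that a weighted sum of the resulting StCs is a BC. Their theorem has three limitations. First, every internal input must be measured and must cover its whole range, which is difficult to arrange in a network whose wiring is unknown. Unless there are finitely many classes of subsystems, infinitely many data sets of this kind are needed. Second, the supply rate of each subsystem is replaced by its maximum. The conditions therefore hold for all topologies at once, and they fail whenever some rewiring is unsafe. Third, the unsafe set is a product, so the conclusion only excludes that all subsystems are unsafe simultaneously.

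\medskip\noindent\textbf{Key contribution.}
We remove these limitations for networks whose state can be reset and whose local transitions are $L$-Lipschitz functions of at most $s$ subsystem states, with $L$ and $s$ known. These assumptions replace the access to internal inputs required by \citet{zaker}. Our results are as follows.
\begin{itemize}
\item Given candidate sets with $K$ labels (Assumption~\ref{as:cand}), Theorem~\ref{thm:main} certifies the infinite network from finitely many noisy experiments, chosen in advance. The certificates use the actual wiring and can protect every subsystem. For the latter specification the tests are complete: every sufficiently robustly safe network has certificates that pass them. This is an existence statement, and those certificates may involve growing finite groups of subsystems.
\item Theorem~\ref{thm:noprior} dispenses with candidate sets at confidence $1-\beta$. In particular, if the conditions of \citet{zaker} hold strictly for a network in our class, finitely many experiments suffice to certify it (Corollary~\ref{cor:finite}).
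\item Theorem~\ref{thm:opt} shows that the minimax number of experiments at robustness margin $\gamma$ is
\[
\Theta\Big(\gamma^{-ns}\Big(1+\frac{\ln K}{\ln(1/\gamma)}\Big)\Big),
\]
uniformly in small $\gamma$ and $K\ge2s$. Here the subsystem dimension $n$, $s\ge2$ and $L\ge2$ are fixed, and the noise level is $\gamma^{1+\zeta}$ with fixed $\zeta>0$. The lower bound covers adaptive randomized procedures that only have to answer yes or no.
\end{itemize}
When an internal input stacks the states of $s-1$ neighbors, a grid of resolution $\gamma$ for a \emph{single} isolated subsystem already has order $\gamma^{-ns}$ points. For $K$ polynomial in $1/\gamma$, the same order of experiments thus serves the whole network, with no knowledge of who the neighbors are.

\medskip\noindent\textbf{Previous studies on infinite networks.}
Small-gain conditions for the stability of infinite networks were developed by, among others, \citet{dash}. The data-driven safety conditions of \citet{amin} need a known topology. \citet{zaker26} stabilize infinite networks of polynomial subsystems from noisy data and allow later reconfiguration, but the neighbor sets are known during data collection. The rules by which we combine StCs are standard. One is the dissipativity argument \citep{arcak}, and the other is assume-guarantee reasoning \citep{chen}. Our completeness proof localizes the use of perturbed reachable sets in converse barrier theorems \citep{ratschan}.

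\medskip\noindent\textbf{Previous data-driven studies.}
\citet{survey} survey data-driven formal methods. \citet{alavi} avoid Lipschitz bounds for finite networks of monotone subsystems with a known interconnection matrix.

Our experiments draw on work about functions of few unknown variables. \citet{akutsu} identify finite Boolean networks of bounded in-degree from logarithmically many transitions. \citet{damaschke} characterizes non-adaptive designs for Boolean functions by a connectivity property, and \citet{bshouty} improve the bounds. Lemma~\ref{lem:block} is a quantitative connectivity argument over a large alphabet. \citet{devore} use perfect hashing to approximate continuous functions of few variables. Polynomial designs go back to \citet{bush}, and unions of linear designs are known to save a logarithm of the alphabet size in covering arrays \citep{das,colbourn}. Shifted subspaces also appear in sparse Fourier sampling \citep{erginbas}. These works concern covering or recovery, and a lower bound for recovery does not by itself apply to a safety verdict. We obtain one by combining a counting argument with the familiar amplification of uncertainty by parity.

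\section{Problem Description}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $\N^+=\{1,2,\dots\}$, and $\F_q$ for the field of residues modulo a prime $q$. The maximum norm of a vector is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. For a sequence $x=(x_i)_{i\in\N^+}$ of vectors, $|x|=\sup_i\|x_i\|$ and $x_{\bS}=(x_j)_{j\in\bS}$. Distances and Lipschitz constants refer to these norms. A function of $x$ is \emph{local} if it depends on finitely many $x_j$.

\subsection{Infinite Networks}

\begin{definition}
An infinite network $\Psi$ consists of subsystems
\[
x_i(k+1)=f_i(x_i(k),d_i(k)),\qquad d_i(k)=\mathcal M_i(x_{\mathbf M_i}(k)),\qquad i\in\N^+,\ k\in\N,
\]
with nonempty compact state sets $X_i\subseteq[0,1]^n$, internal input sets $D_i$, maps $f_i:X_i\times D_i\to X_i$, finite neighbor sets $\mathbf M_i$, and interconnection maps $\mathcal M_i$ with values in $D_i$. We put $X=\prod_iX_i$, $F_i(x)=f_i(x_i,\mathcal M_i(x_{\mathbf M_i}))$ and $f=(F_i)_{i\in\N^+}$, so that $x(k+1)=f(x(k))$.
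\end{definition}

All of $f_i$, $\mathcal M_i$ and $\mathbf M_i$ are unknown. Uniformly bounded state sets of bounded dimension can be placed in $[0,1]^n$ by rescaling and padding.

\begin{assumption}\label{as:sparse}
An integer $s\ge2$ and a constant $L\ge1$ are known such that each $F_i$ is $L$-Lipschitz and depends only on $x_{\bS_i}$, for an unknown set $\bS_i$ with $1\le|\bS_i|\le s$.
\end{assumption}

One can take $\bS_i=\mathbf M_i\cup\{i\}$ if all in-degrees are below $s$. Out-degrees are unrestricted. Our deterministic guarantee also uses coarse information on where the neighbors may be.

\begin{assumption}\label{as:cand}
Candidate sets $\bC_i\supseteq\bS_i$ and a labeling $\ell:\N^+\to\{1,\dots,K\}$ are known such that $\ell$ is injective on every $\bC_i$.
\end{assumption}

For subsystems on a line with interaction range $r$, residues modulo $K=2r+1$ form such a labeling.

An \emph{experiment} sets the network to a chosen state $x^z\in X$ and returns $y^z$ with
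\begin{equation}\label{eq:data}
|y^z-f(x^z)|\le\nu .
\end{equation}
The level $\nu\ge0$ is known, and the noise is otherwise arbitrary. Thus, $N$ experiments take $N$ time steps and give each subsystem $N$ readings.

Given nonempty initial sets $X_{0_i}\subseteq X_i$ and unsafe sets $X_{a_i}\subseteq X_i$, let
\[
X_0=\prod_iX_{0_i},\qquad X_a^\forall=\prod_iX_{a_i},\qquad X_a^\exists=\{x\in X: x_i\in X_{a_i}\text{ for some }i\}.
\]
\citet{zaker} consider $X_a^\forall$. Avoiding $X_a^\exists\supseteq X_a^\forall$ means that no subsystem is ever unsafe.

\begin{definition}
For $\gamma\ge0$, a $\gamma$-trajectory is a sequence in $X$ such that $x(0)$ is within $\gamma$ of a point of $X_0$ and $|x(k+1)-f(x(k))|\le\gamma$ for all $k$. The network is \emph{$\gamma$-robustly safe} with respect to $X_a\in\{X_a^\forall,X_a^\exists\}$ if no $\gamma$-trajectory meets $X_a$. It is \emph{safe} if this holds for $\gamma=0$.
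\end{definition}

\noindent\textbf{Running example.}
Let $X_i=D_i=[0,1]$, $X_{0_i}=[0,0.1]$, $X_{a_i}=[0.7,1]$, and
\begin{equation}\label{eq:ex}
f_i(x_i,d_i)=\min\big\{1,\ a_ix_i+g_i\max\{0,d_i-e_i\}\big\},\qquad d_i=x_{j(i)} .
\end{equation}
The coefficients $a_i\in[0,0.1]$ and $g_i\in[1.6,1.9]$ vary arbitrarily with $i$. The dead zone is $e_i=0$ for odd $i$ and $e_i=0.5$ for even $i$. The wiring satisfies $0<|j(i)-i|\le50$, and $j(i)$ is even whenever $i$ is odd. The designer knows only the sets, the interaction range and the bounds $s=L=2$. Hence $K=101$.\hfill$\square$

\section{Storage and Barrier Certificates}

We allow a storage function to depend on several subsystems, and we impose its dissipation inequality along the connected network.

\begin{definition}\label{def:stc}
A \emph{candidate} for subsystem $i$ consists of numbers $\sigma_i,\phi_i$ and local functions $\B_i,\U_i:X\to\R$ with a common Lipschitz constant $\Lc_i>0$. It is an StC with slack $\delta_i\ge0$ if
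\begin{subequations}\label{eq:stc}
\begin{align}
\B_i(x)&\le\sigma_i-\delta_i &&\forall x\in X_0,\label{eq:stca}\\
\B_i(x)&\ge\phi_i+\delta_i &&\forall x\in X\text{ with }x_i\in X_{a_i},\label{eq:stcb}\\
\B_i(f(x))&\le\U_i(x)-\delta_i &&\forall x\in X.\label{eq:stcc}
\end{align}
\end{subequations}
If no slack is mentioned, it is zero.
\end{definition}

\begin{definition}
A function $\B:X\to\R\cup\{+\infty\}$ is a BC for $X_a$ if one of its strict or non-strict sublevel sets contains $X_0$, is disjoint from $X_a$, and is mapped into itself by $f$.
\end{definition}

A BC implies safety by induction on time. We use two compositional conditions. Both involve only the functions chosen by the designer.
\begin{description}
\item[(SUM)] There are $\mu_i\ge0$, $\lambda\in(0,1]$ and $c\in\R$ such that $\sum_i\mu_i(|\sigma_i|+|\phi_i|+\sup|\B_i|+\sup|\U_i|)<\infty$ and, with $\sigma=\sum_i\mu_i\sigma_i$ and $\phi=\sum_i\mu_i\phi_i$,
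\[
\sigma<\phi,\qquad c\le(1-\lambda)\phi,\qquad \sum_i\mu_i\big(\U_i(x)-\lambda\B_i(x)\big)\le c\quad\forall x\in X .
\]
\item[(MAX)] For every $i$, one has $\sigma_i<\phi_i$, and there is a finite set $\mathbf A_i$ such that $\U_i(x)\le\sigma_i$ whenever $\B_j(x)\le\sigma_j$ for all $j\in\mathbf A_i$.
\end{description}
In (SUM), the supplies $\U_i-\lambda\B_i$ of different subsystems may cancel each other at every state.

\begin{proposition}\label{prop:comp}
If (SUM) holds and all candidates with $\mu_i>0$ are StCs, then $\sum_i\mu_i\B_i$ is a BC for $X_a^\forall$. If (MAX) holds and all candidates are StCs, then $\sup_i(\B_i-\sigma_i)$ is a BC for $X_a^\exists$.
\end{proposition}

\begin{proof}
Let $\B=\sum_i\mu_i\B_i$. Summing \eqref{eq:stc} gives $\B\le\sigma<\phi$ on $X_0$, $\B\ge\phi$ on $X_a^\forall$, and $\B(f(x))\le\lambda\B(x)+c$. Hence $\B(x)<\phi$ implies $\B(f(x))<\lambda\phi+c\le\phi$.

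Under (MAX), the set $\{x:\B_j(x)\le\sigma_j\ \forall j\}$ contains $X_0$ by \eqref{eq:stca} and misses $X_a^\exists$ by \eqref{eq:stcb}. On this set, $\B_i(f(x))\le\U_i(x)\le\sigma_i$ for every $i$.
\end{proof}

\begin{remark}\label{rem:source}
In the notation of \citet[Theorem 5.2]{zaker}, put $c_i'=c_i^*+\eta^*_{\mathcal N_i}+\beta^*_{\mathcal N_i}+\mathcal L_i^2\theta_i$. Their hypotheses give \eqref{eq:stca}, \eqref{eq:stcb}, a uniform bound $0\le\B_i\le\bar\B$, and
\[
\B_i(f_i(x_i,d_i))\le\lambda_i\B_i(x_i)+c_i'\qquad\forall(x_i,d_i)\in X_i\times D_i .
\]
They also give $\sigma<\phi$ and $\sum_i\mu_ic_i'\le c\le(1-\lambda)\phi$, where $\lambda=\sup_i\lambda_i$ and $\mu$ is summable. This series converges absolutely because $c_i'\ge-\bar\B$. Their certificates are therefore the case of (SUM) in which $\B_i$ depends only on $x_i$ and $\U_i=\lambda_i\B_i+c_i'$.
\end{remark}

\section{Data-Driven Construction of Storage Certificates}\label{sec:data}

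Fix a resolution $\theta>0$, a prime $q\ge4s^4$, and maps $\xi_i:\F_q\to X_i$ such that every point of $X_i$ is within $\theta$ of $\xi_i(\F_q)$. Such maps exist whenever $q\ge\lceil1/\theta\rceil^n$. Let $\bar X=\prod_i\xi_i(\F_q)$ be the resulting grid. Let $[x]\in\bar X$ be obtained by rounding each $x_i$ to a nearest grid point, so that $|x-[x]|\le\theta$.

We also fix $m\in\N^+$, which trades experiments against noise amplification, and set
\begin{equation}\label{eq:eps}
b=\lceil q^{1/m}\rceil,\qquad \kappa=4smb,\qquad \eps=L\theta+\kappa\nu .
\end{equation}
For exact data one takes $m=1$. Let $\mathcal V$ be the space of polynomials in $\F_q[\alpha]$ of degree less than $s$, and define
\[
\mathcal G=\{b^e\alpha^u:0\le e<m,\ s\le u<2s\},\qquad \mathcal P=\mathcal V+(\mathcal G\cup\{0\}).
\]
For a map $h:\N^+\to\F_q$ and a polynomial $P$, let
\[
x^{h,P}=\big(\xi_j(P(h(j)))\big)_{j\in\N^+}\in\bar X .
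\]
The \emph{block} of $h$ consists of the states $x^{h,P}$ with $P\in\mathcal P$. There are at most $(1+sm)q^s$ of them.

The polynomials in $\mathcal V$ already show every pattern of symbols to every $s$ subsystems on which $h$ is injective. They show each pattern exactly once, however, so they do not single out the subsystems that caused a response. The shifts in $\mathcal G$ resolve this ambiguity.

\begin{lemma}\label{lem:block}
Let $F,G:\bar X\to\R^n$ depend only on $x_{\bS}$ and $x_{\bS'}$, respectively, where $|\bS|,|\bS'|\le s$. Let $h$ be injective on $\bS\cup\bS'$. If $\|F-G\|\le\tau$ on the block of $h$, then $\|F-G\|\le\kappa\tau/2$ on $\bar X$.
\end{lemma}

\begin{proof}
Write $F(P)$ for $F(x^{h,P})$, and likewise for $G$. By interpolation, every grid point agrees on $\bS\cup\bS'$ with some $x^{h,P}$ with $\deg P<2s$. It suffices to treat such $P$.

Choose $s$-element sets $A\supseteq h(\bS)$ and $A'\supseteq h(\bS')$ in $\F_q$. Let $IP\in\mathcal V$ and $I'P\in\mathcal V$ interpolate $P$ on $A$ and $A'$, respectively. The operators $I,I'$ are linear and fix $\mathcal V$. Moreover, $F(P)=F(IP)$ and $G(P)=G(I'P)$.

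For $p\in\mathcal V$ and $\psi\in\mathcal G$, both $p+\psi$ and $p+I'\psi$ lie in $\mathcal P$, and $G$ takes the same value at them. Therefore
\[
\|F(p+I\psi)-F(p+I'\psi)\|\le\|F(p+\psi)-G(p+\psi)\|+\|G(p+I'\psi)-F(p+I'\psi)\|\le2\tau .
\]
Replacing $p$ by $p-I'\psi$ gives
\begin{equation}\label{eq:shift}
\|F(p+(I-I')\psi)-F(p)\|\le2\tau\qquad\forall p\in\mathcal V,\ \psi\in\mathcal G .
\end{equation}
Represent the coefficients of $\alpha^s,\dots,\alpha^{2s-1}$ in $P$ by integers in $\{0,\dots,q-1\}$ and expand them in base $b$. Since $b^m\ge q$, we obtain $P=p_0+\psi_1+\dots+\psi_r$ with $p_0\in\mathcal V$, $\psi_l\in\mathcal G$ and $r\le sm(b-1)$. Then $IP=I'P+\sum_l(I-I')\psi_l$. Applying \eqref{eq:shift} $r$ times yields
\[
\|F(P)-G(P)\|\le\|F(IP)-F(I'P)\|+\|F(I'P)-G(I'P)\|\le(2r+1)\tau\le2smb\,\tau.\qedhere
\]
\end{proof}

A \emph{table} for subsystem $i$ is a function $\hat F_i:\bar X\to X_i$ that depends only on $x_{\hat\bS_i}$, for a set with $1\le|\hat\bS_i|\le s$. It has at most $q^s$ entries. It \emph{fits} a list of experiments if $\|\hat F_i(x^z)-y_i^z\|\le\nu$ for all of them. It is \emph{accurate} if
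\begin{equation}\label{eq:acc}
\|\hat F_i(\bar x)-F_i(\bar x)\|\le\kappa\nu\qquad\forall\bar x\in\bar X .
\end{equation}
A fitting table always exists, namely the restriction of $F_i$ with $\hat\bS_i=\bS_i$. Under Assumption~\ref{as:cand}, subsystem $i$ can look for one by trying at most $K^s$ subsets of $\bC_i$, using only its own readings.

\begin{lemma}\label{lem:hash}
Let Assumptions~\ref{as:sparse} and~\ref{as:cand} hold. Put $R=1$ if $K\le q$, and $R=1+\lfloor4s\ln K/\ln q\rfloor$ otherwise. There are maps $h_1,\dots,h_R$, depending only on $\ell,K,s,q$, such that for every $i$, every table with $\hat\bS_i\subseteq\bC_i$ that fits their blocks is accurate.
\end{lemma}

\begin{proof}
We first find maps $\chi_1,\dots,\chi_R:\{1,\dots,K\}\to\F_q$ such that on each set of at most $2s$ labels, one of them is injective. For $K\le q$, take an injection. Otherwise, draw the maps independently and uniformly. One map fails on a given set with probability at most
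\begin{equation}\label{eq:coll}
\binom{2s}{2}\frac1q\le q^{-1/2}.
\end{equation}
There are at most $K^{2s}$ nonempty sets to consider, and $K^{2s}q^{-R/2}<1$. Hence a suitable choice exists.

Set $h_r=\chi_r\circ\ell$. Since $\bS_i\cup\hat\bS_i\subseteq\bC_i$, some $h_r$ is injective on this union. On its block, $\|\hat F_i-F_i\|\le2\nu$ by \eqref{eq:data}. Lemma~\ref{lem:block} gives \eqref{eq:acc}.
\end{proof}

We do not claim that $\hat\bS_i=\bS_i$. Weak links may stay hidden, and no lower bound on their strength is needed.

With $\hat f=(\hat F_i)_{i\in\N^+}$, the scenario constraints for subsystem $i$ are
\begin{subequations}\label{eq:scp}
\begin{align}
\B_i([x])-\sigma_i&\le\eta_i&&\forall x\in X_0,\label{eq:scpa}\\
\phi_i-\B_i([x])&\le\eta_i&&\forall x\in X\text{ with }x_i\in X_{a_i},\label{eq:scpb}\\
\B_i(\hat f(\bar x))-\U_i(\bar x)&\le\eta_i&&\forall\bar x\in\bar X .\label{eq:scpc}
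\end{align}
\end{subequations}
By locality, these are finitely many inequalities, and they involve finitely many tables. If $\B_i$ and $\U_i$ are linear combinations of fixed basis functions, minimizing $\eta_i$ over a compact convex set of coefficients and levels is a scenario convex program. For any candidate, optimal or not, $\eta_i^*$ denotes the least $\eta_i$ satisfying \eqref{eq:scp}.

\medskip\noindent\textbf{Running example (cont.).}
Take $\nu=0$, $m=1$, $q=101$, $h(j)=j\bmod101$, and $\xi_i(u)=(2u+1)/202$ for $u=0,\dots,100$. Then $\theta=1/202$ and $\eps=1/101$. One block of $3\cdot101^2=30603$ experiments determines $f$ exactly on the infinite grid $\bar X$.\hfill$\square$

\section{Safety Certificates across Infinite Networks}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Psi$ satisfy Assumptions~\ref{as:sparse} and~\ref{as:cand}, and let $\theta,q,m,\eps$ be as in Section~\ref{sec:data}. Perform the experiments of Lemma~\ref{lem:hash}, whose number satisfies
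\begin{equation}\label{eq:N}
N\le(1+sm)\,q^s\Big(1+\frac{4s\ln K}{\ln q}\Big),
\end{equation}
and choose any fitting tables with $\hat\bS_i\subseteq\bC_i$. Consider the local test
\begin{equation}\label{eq:test}
\eta_i^*+2\Lc_i\eps\le0 .
\end{equation}
\begin{enumerate}
\item[(i)] If the candidates satisfy (SUM), and \eqref{eq:test} holds whenever $\mu_i>0$, then $\sum_i\mu_i\B_i$ is a BC for $X_a^\forall$. If they satisfy (MAX), and \eqref{eq:test} holds for all $i$, then $\sup_i(\B_i-\sigma_i)$ is a BC for $X_a^\exists$, and no subsystem ever enters its unsafe set.
\item[(ii)] Every StC with slack $\delta_i\ge3\Lc_i\eps$ passes \eqref{eq:test}.
\item[(iii)] If $\Psi$ is $18\eps$-robustly safe with respect to $X_a^\exists$, then there are candidates that satisfy (MAX) and pass \eqref{eq:test} for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
All tables are accurate by Lemma~\ref{lem:hash}. This is the only use of Assumption~\ref{as:cand}.

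(i) For $x\in X$ we have $|x-[x]|\le\theta\le\eps$ and
\[
|f(x)-\hat f([x])|\le|f(x)-f([x])|+|f([x])-\hat f([x])|\le L\theta+\kappa\nu=\eps .
\]
If \eqref{eq:test} holds, then \eqref{eq:scpc} gives
\[
\B_i(f(x))-\U_i(x)\le\B_i(\hat f([x]))-\U_i([x])+2\Lc_i\eps\le0 .
\]
Likewise, \eqref{eq:scpa} and \eqref{eq:scpb} bound $\B_i(x)-\sigma_i$ and $\phi_i-\B_i(x)$, on their respective sets, by $\eta_i^*+\Lc_i\theta\le0$. The candidate is thus an StC, and Proposition~\ref{prop:comp} applies.

(ii) By \eqref{eq:stc}, the left-hand sides of \eqref{eq:scpa} and \eqref{eq:scpb} are at most $-\delta_i+\Lc_i\theta$. By \eqref{eq:acc}, that of \eqref{eq:scpc} is at most $-\delta_i+\Lc_i\kappa\nu$. Hence $\eta_i^*\le-\delta_i+\Lc_i\eps\le-2\Lc_i\eps$.

(iii) Put $\gamma=18\eps$. Let $Z$ be the set of states visited by $\gamma$-trajectories, and let $Y=X_0\cup f(Z)$. Every state within $\gamma$ of a point of $Y$ belongs to $Z$, and $Z\cap X_a^\exists=\emptyset$. Define finite sets
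\[
\bW_1=\{1\},\qquad \bW_{i+1}=\bW_i\cup\{i+1\}\cup\bigcup_{j\in\bW_i}\bS_j,
\]
and candidates with $\sigma_i=\gamma/3$, $\phi_i=2\gamma/3$, and
\[
\B_i(x)=\min\Big\{\gamma,\ \inf_{y\in Y}\max_{j\in\bW_i}\|x_j-y_j\|\Big\},\qquad
\U_i=\max\Big\{\frac\gamma3,\ 2\B_{i+1}-\frac\gamma3\Big\}.
\]
These functions are local with $\Lc_i=2$, and (MAX) holds with $\mathbf A_i=\{i+1\}$. We observe that
\begin{equation}\label{eq:patch}
\B_i(x)<\gamma\quad\Longrightarrow\quad x\text{ agrees on }\bW_i\text{ with some }x'\in Z .
\end{equation}
Indeed, pick $y\in Y$ within $\gamma$ of $x$ on $\bW_i$, and let $x'$ equal $x$ on $\bW_i$ and $y$ elsewhere.

We verify \eqref{eq:stc} with $\delta_i=\gamma/3$. Since $\B_i=0$ on $X_0$, \eqref{eq:stca} holds. If $x_i\in X_{a_i}$, then $i\in\bW_i$ and \eqref{eq:patch} force $\B_i(x)=\gamma$, which gives \eqref{eq:stcb}. For \eqref{eq:stcc}, suppose first that $\B_{i+1}(x)<\gamma$. Then $x$ agrees on $\bW_{i+1}$ with some $x'\in Z$, so $f(x)$ agrees on $\bW_i$ with $f(x')\in Y$. Thus $\B_i(f(x))=0\le\U_i(x)-\gamma/3$. If instead $\B_{i+1}(x)=\gamma$, then $\U_i(x)-\gamma/3=4\gamma/3\ge\B_i(f(x))$. Finally, $\delta_i=6\eps=3\Lc_i\eps$, so (ii) applies.
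\end{proof}

\begin{remark}
The experiments depend neither on the specification nor on the candidates, so both can be changed without new data. The constants $\Lc_i$ belong to known functions and need no estimation. Part (iii) shows that the data and the tests lose only a margin of $18\eps$. It does not provide an algorithm for finding the candidates, and a heterogeneous network still requires one test per subsystem.
\end{remark}

\begin{remark}
The proof of (i) treats each subsystem separately. A subsystem whose internal input is accessible may therefore be certified from its own data, as in Remark~\ref{rem:source}, and Assumptions~\ref{as:sparse} and~\ref{as:cand} are needed only where a table is used. Doing this for every subsystem recovers \citet[Theorem 5.2]{zaker}. That option remains useful when a low-dimensional input aggregates many neighbors.
\end{remark}

We next allow the neighbors to be anywhere in the network. Draw all values $h_r(j)$, $r,j\in\N^+$, independently and uniformly from $\F_q$, and run the blocks of $h_1,h_2,\dots$ in order. For $\beta\in(0,1)$, let
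\[
R(J)=\big\lceil 2\ln(2J^{s+3}/\beta)/\ln q\big\rceil .
\]
For $J=i,i+1,\dots$, subsystem $i$ looks for a table with $\hat\bS_i\subseteq\{1,\dots,J\}$ that fits the first $R(J)$ blocks. It keeps the first one that it finds.

\begin{theorem}\label{thm:noprior}
Under Assumption~\ref{as:sparse} alone, subsystem $i$ obtains a table after at most $(1+sm)q^sR(J_i)$ experiments, where $J_i=\max(\bS_i\cup\{i\})$. With probability at least $1-\beta$, all these tables are accurate, and statements (i)--(iii) of Theorem~\ref{thm:main} hold for them.
\end{theorem}

\begin{proof}
At $J=J_i$, the restriction of $F_i$ is an admissible fitting table, which proves the first claim. Call $(J,i,\hat\bS)$ bad if $i\le J$, $\hat\bS\subseteq\{1,\dots,J\}$, $1\le|\hat\bS|\le s$, and none of $h_1,\dots,h_{R(J)}$ is injective on $\bS_i\cup\hat\bS$. By \eqref{eq:coll}, a bad triple exists with probability at most
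\[
\sum_{J\ge1}J^{s+1}q^{-R(J)/2}\le\sum_{J\ge1}\frac{\beta}{2J^2}<\beta .
\]
If there is none, Lemma~\ref{lem:block} with $\tau=2\nu$ shows that every selected table is accurate. The proof of Theorem~\ref{thm:main} then applies unchanged.
\end{proof}

\begin{corollary}\label{cor:finite}
Let Assumption~\ref{as:sparse} hold, and suppose that some StCs satisfy (SUM) with $c<(1-\lambda)\phi$. There are $\eps_0>0$ and candidates satisfying (SUM) with finitely many nonzero weights such that, whenever $\eps\le\eps_0$, those with nonzero weight pass \eqref{eq:test} on the event of Theorem~\ref{thm:noprior}. These tests use finitely many experiments in total.
\end{corollary}

\begin{proof}
Fix $t>0$. Choose $I$ such that the terms with $i>I$ in the summability condition of (SUM) add up to at most $t$, and set their weights to zero. Choose $\delta>0$ with $\delta\sum_{i\le I}\mu_i\le t$, and replace $(\sigma_i,\phi_i,\U_i)$ by $(\sigma_i+\delta,\phi_i-\delta,\U_i+\delta)$. The new StCs have slack $\delta$. Their network constants satisfy $\sigma'\le\sigma+2t$ and $\phi'\ge\phi-2t$, and one can take $c'=c+2t$. Hence (SUM) persists for small $t$. Apply (ii) with $\eps_0=\delta/(3\max_{i\le I}\Lc_i)$. The $I$ tests involve finitely many tables.
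\end{proof}

By Remark~\ref{rem:source}, the hypothesis on the StCs covers every certificate of \citet{zaker} for which their inequality (5.1b) is strict.

\section{Optimal Number of Experiments}

Let $X_i=[0,1]^n$. A \emph{procedure} knows $n,s,L,K,\gamma,\nu$, the candidate sets, the labeling and the specification. It performs at most $N$ experiments, possibly adaptively and at random, and then accepts or rejects. Its computation is unrestricted. It is \emph{$\beta$-correct} if, under Assumptions~\ref{as:sparse} and~\ref{as:cand} and for every admissible noise, it accepts each $\gamma$-robustly safe network and rejects each unsafe network with probability at least $1-\beta$. Let $N^*_\beta$ be the least $N$ for which a $\beta$-correct procedure exists for all candidate sets, labelings and specifications. The following results hold for each of the two forms $X_a^\forall$ and $X_a^\exists$.

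\begin{proposition}\label{prop:lower}
Let $s\ge2$, $L\ge2$, $K\ge2s$, $0<\gamma\le1/4$ and $0\le\beta<1/2$. Put $w=\lfloor1/(4\gamma)\rfloor$, $Q=(w+1)^{ns}$ and $J=\lfloor K/s\rfloor$. For $\nu>0$ and $H=\lceil1/\nu\rceil$,
\begin{equation}\label{eq:lower}
N^*_\beta\ge2^{-ns}Q\max\Big\{\frac12,\ \frac{\ln J}{\ln(\mathrm eQH)}\Big\}.
\end{equation}
For $\nu=0$, the bound holds with the second entry of the maximum omitted.
\end{proposition}

\begin{proof}
Suppose that $N$ is smaller than the stated bound. We build networks whose safety is the parity of many hidden wiring faults.

\emph{Step 1: robust gates.} Let $\omega=1/w\ge4\gamma$ and $\Gamma=\{0,\omega,\dots,1\}$. Let $\rho:[0,1]\to[0,1]$ equal $c$ within distance $\omega/4$ of each $c\in\Gamma$, and interpolate linearly in between. This map is $2$-Lipschitz, and we apply it coordinatewise. For $r\le s$ and nonempty $A\subseteq(\Gamma^n)^r$, define a gate with $r$ input states $v=(v_1,\dots,v_r)$ by
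\[
G_A(v)=\max\{0,\ \omega-\operatorname{dist}(\rho(v),A)\}\,\mathbf 1 .
\]
On inputs from $\Gamma^n$, it returns $\omega\mathbf 1$ (``true'') if $v\in A$, and $0$ (``false'') otherwise. Two-input AND, OR and XOR gates are of this form. We also use the copy gate $\rho(v_1)$ and the constant gate $0$.

Every $F_i$ below is one of these gates, so it is $2$-Lipschitz and factors through $\rho$. The set $X_0$ is a single state with components in $\Gamma^n$. Its trajectory $x^*(k)$ keeps its components in $\Gamma^n$. If $|x-x^*(k)|\le\gamma$, then $f(x)=f(x^*(k))$. By induction, every $\gamma$-trajectory stays within $\gamma$ of $x^*$.

\emph{Step 2: modules.} A module has $sJ$ \emph{sources}, arranged in $J$ groups of size $s$. For each group $g$ and each of the $Q$ patterns $\pi\in(\Gamma^n)^s$, it has a \emph{reference} and a \emph{probe}, both with gate $G_{\{\pi\}}$. In the \emph{intact} module, both read group $g$. In a \emph{faulty} module, exactly one probe reads another group instead. There are $V=1+J(J-1)Q$ variants in all.

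An XOR gate compares each probe with its reference, and a binary tree of OR gates collects the results. A \emph{latch} computes the OR of its own state and the root of this tree. All these gates are initially false.

Each source is the last element of a finite chain of copy gates headed by a constant gate. We choose the initial states of the chains so that, for every $(g,\pi)$, there is a time at which group $g$ shows $\pi$ and no other group does. In the intact module, the latch is always false. In every faulty module, it is true from some common time onward.

\emph{Step 3: the network.} Take $T$ modules and feed their latches into a binary tree of XOR gates. From some time $k_1$ onward, independent of the variants, its root is true exactly when the number of faulty modules is odd. A further chain of copy gates has its last element true at time $k_1$ and false at all other times. The \emph{alarm} is the AND of this element and the root, and is initially false. All remaining subsystems are constant.

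Let the unsafe set of the alarm be $\{\omega\mathbf 1\}$. For the other subsystems, take $X_{a_i}=X_i$ in the case of $X_a^\forall$, and $X_{a_i}=\emptyset$ in the case of $X_a^\exists$. By Step 1, the network is $\gamma$-robustly safe if the number of faulty modules is even, and unsafe if it is odd.

The candidate set of a probe consists of all sources of its module. That of a constant gate is the gate itself, and that of any other gate is its set of inputs. Give the sources of each module the labels $1,\dots,sJ$. A candidate set with at least two elements either consists of sources of one module or is a pair of non-sources. Each non-source lies in at most two such pairs, so $3\le K$ labels suffice for them. Thus both assumptions hold, and the information given to the procedure does not depend on the variants.

As noise, round every coordinate of $f(x^z)$ down to a multiple of $\nu$. If $\nu=0$, report it exactly.

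\emph{Step 4: an intact module is always ambiguous.} Fix any $N$ experiments and one module. Let $o_{g,\pi}\in\R^N$ list the first coordinates of the readings produced by a gate $G_{\{\pi\}}$ attached to group $g$. Let $t_{g,\pi}$ be the number of its nonzero entries. Any point of $[0,1]^{ns}$ is at distance less than $\omega$ from at most $2^{ns}$ patterns. Hence $\sum_\pi t_{g,\pi}\le2^{ns}N$ for every $g$, and some $\pi$ satisfies
\[
\frac1J\sum_gt_{g,\pi}\le u:=\frac{2^{ns}N}{Q}.
\]
Suppose that the $J$ lists $o_{g,\pi}$ are distinct. At most one is zero, so $u\ge(J-1)/J\ge1/2$. If $\nu>0$, each entry has at most $H$ possible nonzero values. Put $\upsilon=1/(QH)$. Jensen's inequality, followed by summation over all possible lists, gives
\[
J\upsilon^{u}\le\sum_g\upsilon^{t_{g,\pi}}\le(1+H\upsilon)^N\le\mathrm e^{N/Q}\le\mathrm e^{u},
\]
so $u\ge\ln J/\ln(\mathrm eQH)$. These bounds contradict the choice of $N$. Therefore $o_{g,\pi}=o_{g',\pi}$ for some $g\ne g'$. Attaching the probe $(g,\pi)$ to group $g'$ produces a faulty module with the same readings as the intact one.

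\emph{Step 5: the parity cannot be predicted.} Draw the variants of the $T$ modules independently and uniformly, and fix the random seed of the procedure. Consider a transcript of experiments and readings that can occur. Let $E_r$ be the set of variants of module $r$ that give the recorded readings on the recorded experiments. At a given network state, the readings of a module depend only on its own variant, and the other readings depend on no variant. By induction over the experiments, the tuples of variants that produce this transcript form exactly $E_1\times\dots\times E_T$.

Conditionally on the transcript, the variants are thus independent and uniform on the sets $E_r$. Assign the sign $+1$ to an intact module and $-1$ to a faulty one, and let $\bar e_r$ be the conditional mean of the sign of module $r$. Any guess of the parity is correct with conditional probability at most $\frac12+\frac12\prod_r|\bar e_r|$.

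If module $r$ is in fact intact, Step 4 shows that $E_r$ contains variants of both signs, so $|\bar e_r|\le1-2/V$. The number of intact modules is binomial with parameters $T$ and $1/V$. Hence the overall probability of a correct answer is at most
\[
\frac12+\frac12\Big(1-\frac2{V^2}\Big)^T .
\]
The same bound holds after averaging over the seed. For large $T$ it is less than $1-\beta$, so no procedure with $N$ experiments is $\beta$-correct.
\end{proof}

\begin{theorem}\label{thm:opt}
Fix $n\ge1$, $s\ge2$, $L\ge2$ and $\zeta>0$, and let $\nu=\gamma^{1+\zeta}$. There are $C,\gamma_0>0$, depending only on $n,s,L,\zeta$, such that for all $0<\gamma\le\gamma_0$, $K\ge2s$ and $0\le\beta<1/2$,
\[
C^{-1}\gamma^{-ns}\Big(1+\frac{\ln K}{\ln(1/\gamma)}\Big)\le N_\beta^*\le C\gamma^{-ns}\Big(1+\frac{\ln K}{\ln(1/\gamma)}\Big).
\]
The upper bound is attained with $\beta=0$ by the experiments of Theorem~\ref{thm:main}, with $18\eps\le\gamma$. It also holds for every smaller noise level.
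\end{theorem}

\begin{proof}
In \eqref{eq:lower}, we have $Q\ge(4\gamma)^{-ns}$ and $\ln(\mathrm eQH)=O(\ln(1/\gamma))$. Moreover, $\ln K\le\ln(2sJ)=O(\ln J)$ because $J\ge2$. This proves the lower bound.

For the upper bound, let $\theta=\gamma/(36L)$ and fix an integer $m>n/\zeta$. By Bertrand's postulate, there is a prime $q$ between $\lceil1/\theta\rceil^n$ and twice this number. For small $\gamma$, we have $q\ge4s^4$, and $\kappa\nu=O(\gamma^{1+\zeta-n/m})$ is at most $\gamma/36$. Thus $18\eps\le\gamma$, and \eqref{eq:N} has the stated order.

Accept exactly when all networks that satisfy the assumptions and agree with the data are safe. An unsafe network is then rejected. If $f'$ is the transition map of any network that agrees with the data, its components restrict to fitting tables. Lemma~\ref{lem:hash} gives $|f'(x)-f(x)|\le2L\theta+\kappa\nu\le\gamma$ on $X$. Every trajectory of $f'$ from $X_0$ is therefore a $\gamma$-trajectory of $f$, and a $\gamma$-robustly safe network is accepted. For $X_a^\exists$, Theorem~\ref{thm:main}(iii) also provides certificates.
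\end{proof}

\begin{remark}
For $\nu>0$, the bound \eqref{eq:lower} diverges as $K\to\infty$. Without Assumption~\ref{as:cand}, no fixed number of experiments serves all networks, which explains why the count in Theorem~\ref{thm:noprior} is not uniform. For exact data, our bounds match when $K$ is at most a fixed power of $1/\gamma$, and we make no optimality claim for larger $K$. The parameter $s$ counts all states on which $F_i$ depends. In the hard instances, a probe reads $s$ other subsystems and not itself.
\end{remark}

\section{Case Study}

We complete the running example \eqref{eq:ex} analytically.

First, no sound test that uses only data of isolated subsystems can certify this network, even with respect to $X_a^\forall$. Rewire the same subsystems, within the same range, so that every $j(i)$ is odd. The local data remain the same. Starting from $x_i(0)=0.1$, every odd state is at least $\min\{1,0.1\cdot1.6^k\}$ at time $k$, and so equals $1$ for $k\ge5$. At time $6$, every even state is at least $1.6\cdot0.5=0.8$. All subsystems are then unsafe simultaneously. In particular, the conditions of \citet[Theorem 5.2]{zaker} fail for every template and every amount of data.

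Now use the $30603$ experiments of Section~\ref{sec:data}. The tables are exact on the grid, and $j(i)$ is the only index other than $i$ on which the $i$th table actually depends. Choose
\[
\B_i(x)=x_i,\qquad \U_i(x)=0.1x_i+1.9\max\{0,x_{j(i)}-e_i\}+0.07,\qquad\phi_i=0.6,
\]
with $\sigma_i=0.5$ for odd $i$ and $\sigma_i=0.2$ for even $i$. These are StCs with slack $0.07$ and $\Lc_i=2$. Since $3\Lc_i\eps=6/101<0.07$, they pass \eqref{eq:test} by Theorem~\ref{thm:main}(ii).

To check (MAX), take $\mathbf A_i=\{i,j(i)\}$ and suppose that $x_j\le\sigma_j$ for $j\in\mathbf A_i$. For odd $i$, the neighbor is even, so $\U_i\le0.05+0.38+0.07=0.5$. For even $i$, we have $x_{j(i)}\le0.5$, so $\U_i\le0.02+0.07\le0.2$. Theorem~\ref{thm:main}(i) therefore certifies that none of the infinitely many different subsystems ever becomes unsafe.

\section{Conclusion}

For sparse Lipschitz networks with known candidate sets, finitely many one-step experiments suffice to test safety certificates of the whole infinite network, without access to internal inputs. The certificates can depend on the actual wiring and protect every subsystem, and they exist whenever this protection is sufficiently robust. At noise level $\gamma^{1+\zeta}$ and under the conditions of Theorem~\ref{thm:opt}, the number of experiments has the optimal order jointly in the margin and the number of labels. We leave open the optimal order for exact data with very large $K$, and for noise proportional to the margin.

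\begin{thebibliography}{99}
\bibitem[Akutsu et al.(1999)]{akutsu} Akutsu, T., Miyano, S. \& Kuhara, S. (1999), Identification of genetic networks from a small number of gene expression patterns under the Boolean network model, \emph{Pacific Symposium on Biocomputing}, 17--28.
\bibitem[Alavi et al.(2026)]{alavi} Alavi, A., Zamani, M. \& Jafarpour, S. (2026), Data-driven compositional safety verification of interconnected monotone systems, arXiv:2609.19396.
\bibitem[Aminzadeh et al.(2024)]{amin} Aminzadeh, A., Swikir, A., Haddadin, S. \& Lavaei, A. (2024), Compositional safety verification of infinite networks: A data-driven approach, \emph{European Control Conference}.
\bibitem[Arcak et al.(2016)]{arcak} Arcak, M., Meissen, C. \& Packard, A. (2016), \emph{Networks of Dissipative Systems}, Springer.
\bibitem[Bshouty \& Costa(2018)]{bshouty} Bshouty, N. H. \& Costa, A. (2018), Exact learning of juntas from membership queries, \emph{Theoretical Computer Science} 742, 82--97.
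\bibitem[Bush(1952)]{bush} Bush, K. A. (1952), Orthogonal arrays of index unity, \emph{Annals of Mathematical Statistics} 23.
\bibitem[Chen et al.(2019)]{chen} Chen, Y., Anderson, J., Kalsi, K., Ames, A. D. \& Low, S. H. (2019), Safety-critical control synthesis for network systems with control barrier functions and assume-guarantee contracts, arXiv:1911.03452.
\bibitem[Colbourn et al.(2018)]{colbourn} Colbourn, C. J., Lanus, E. \& Sarkar, K. (2018), Asymptotic and constructive methods for covering perfect hash families and covering arrays, \emph{Designs, Codes and Cryptography} 86.
\bibitem[Das \& M\'esz\'aros(2017)]{das} Das, S. \& M\'esz\'aros, T. (2017), A semi-random construction of small covering arrays, arXiv:1703.05252.
\bibitem[Damaschke(2000)]{damaschke} Damaschke, P. (2000), Adaptive versus nonadaptive attribute-efficient learning, \emph{Machine Learning} 41.
\bibitem[Dashkovskiy \& Pavlichkov(2020)]{dash} Dashkovskiy, S. \& Pavlichkov, S. (2020), Stability conditions for infinite networks of nonlinear systems and their application for stabilization, \emph{Automatica} 112.
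\bibitem[DeVore et al.(2011)]{devore} DeVore, R., Petrova, G. \& Wojtaszczyk, P. (2011), Approximation of functions of few variables in high dimensions, \emph{Constructive Approximation} 33.
\bibitem[Erginbas et al.(2023)]{erginbas} Erginbas, Y. E., Kang, J., Aghazadeh, A. \& Ramchandran, K. (2023), Efficiently computing sparse Fourier transforms of $q$-ary functions, \emph{IEEE International Symposium on Information Theory}.
\bibitem[Prajna \& Jadbabaie(2004)]{prajna} Prajna, S. \& Jadbabaie, A. (2004), Safety verification of hybrid systems using barrier certificates, \emph{Hybrid Systems: Computation and Control}.
\bibitem[Ratschan(2017)]{ratschan} Ratschan, S. (2017), Converse theorems for safety and barrier certificates, arXiv:1701.03948.
\bibitem[Samari et al.(2026)]{survey} Samari, B., Abate, A., Girard, A., Zamani, M., Nejati, A. \& Lavaei, A. (2026), Data-driven formal methods for complex dynamical systems: A survey, arXiv:2607.27908.
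\bibitem[Zaker et al.(2025)]{zaker} Zaker, M., Nejati, A. \& Lavaei, A. (2025), Data-driven safety certificates of infinite networks with unknown models and interconnection topologies, arXiv:2507.10979.
\bibitem[Zaker et al.(2026)]{zaker26} Zaker, M., Mironchenko, A., Nejati, A. \& Lavaei, A. (2026), Data-driven global stabilization of unknown infinite networks, arXiv:2604.11024.
\end{thebibliography}

\end{document}
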